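\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\mA}{\boldsymbol{A}}
\newcommand{\mB}{\boldsymbol{B}}
\newcommand{\mC}{\boldsymbol{C}}
\newcommand{\mD}{\boldsymbol{D}}
\newcommand{\mI}{\boldsymbol{I}}
\newcommand{\mQ}{\boldsymbol{Q}}
\newcommand{\mR}{\boldsymbol{R}}
\newcommand{\mS}{\boldsymbol{S}}
\newcommand{\mU}{\boldsymbol{U}}
\newcommand{\mV}{\boldsymbol{V}}
\newcommand{\mW}{\boldsymbol{W}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vone}{\boldsymbol{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\true}{\mathrm{true}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\Rtot}{\mR_{\true}^{\mathrm{tot}}}
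\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof Of The Robustness Of The\\ Graph Connection Laplacian For Jigsaw Puzzles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the perturbation theorem of Huroyan, Lerman and Wu, which justifies
recovering the rotations of square jigsaw pieces by the graph connection Laplacian. The theorem
bounds the angles between the true rotations and the top eigenvectors of a corrupted connection
graph. Our proof starts from the eigenvector equation and needs only two Rayleigh quotients and the
Cauchy--Schwarz inequality. It does not compare the clean and corrupted normalized matrices, and it
quotes no perturbation theorem. It also improves the bound, replacing the number of pieces by the
largest number of neighbors of a piece.
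\end{abstract}

\noindent\textbf{Key words.} Jigsaw puzzles, graph connection Laplacian, $\ZZ_4$ synchronization,
eigenvector perturbation

\smallskip
\noindent\textbf{AMS subject classifications.} 05C50, 15A42, 90C35

\section{Introduction}
\label{sec:intro}

In a square jigsaw puzzle all pieces have the same shape, so their outlines reveal neither where they
belong nor which way is up \cite{gallagher}. Huroyan, Lerman and Wu \cite{hlw} proposed to settle the
second question first. They join pieces that appear to be adjacent, attach a weight and a relative
rotation to each edge, and read the orientations from two eigenvectors of the resulting graph
connection Laplacian (GCL) \cite{singerwu}.

Some of these edges, weights and rotations will be wrong. The main theorem of that work
\cite[Theorem~3.1]{hlw} states that the eigenvectors nevertheless stay close to the true rotations,
provided that the correct measurements include a connected spanning subgraph whose adjacency matrix
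approximates the weights, row by row and up to scaling. This paper gives a short and self-contained
proof of that theorem.

\subsection{Previous Work}

The proof in \cite{hlw} is the only one we know. Its first and longest step adapts estimates of
El Karoui and Wu \cite{elkarouiwu} to bound the Frobenius distance between two degree-normalized
matrices, one clean and one corrupted. Its second step quotes the variant of the Davis--Kahan theorem
\cite{daviskahan} due to Yu, Wang and Samworth \cite[Theorem~2]{yws}. Its third step determines the
eigendecomposition of the clean matrix. The quoted variant is stated for symmetric matrices, whereas
the two normalized matrices are in general not symmetric, so the second step needs an additional
argument. Eisenstat and Ipsen \cite{eisenstatipsen} extended the Davis--Kahan theorem to
diagonalizable matrices, and Deng, Ling and Strohmer \cite[Theorem~2.3]{dls} gave a form suited to
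normalized Laplacians. The latter bound involves the condition number of the degree matrix.

Eigenvector methods for synchronization were analyzed by Singer \cite{singer} and by Bandeira, Singer
and Spielman \cite{bss}. Iwen et al.~\cite{iwen} and Filbir, Krahmer and Melnyk \cite{fkm} proved
deterministic error bounds in which the clean and noisy problems have the same weights. In
\cite{hlw} the weights are corrupted as well. Recently, Pahari, Aich Roy and Bhattacharya
\cite{jigsync} applied spectral synchronization to puzzles with eroded pieces. Their theory concerns
the ambiguity of the global orientation.

\subsection{Our Contribution}

Our main observation is that the normalized matrices need not be compared at all. Once its denominator
is cleared, each row of the eigenvector equation is linear and homogeneous in the weights. Replacing
the corrupted weights by the clean ones therefore leaves a residual that is linear in the errors of the
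weights, and the Cauchy--Schwarz inequality bounds it directly from the hypothesis. We pair this
residual with the nonconstant part of the eigenvector and apply the definition of the spectral gap.
This removes the estimates on inverse degree matrices, the appeal to the Davis--Kahan theorem and the
eigendecomposition. The lack of symmetry causes no difficulty, and the factor $\sqrt n$ disappears
from the bound.

Several ingredients are borrowed. The plan of combining an eigenvalue bound, a residual bound and a
spectral gap underlies \cite{daviskahan, eisenstatipsen, dls} and especially \cite{yws}. Changing
variables by the true rotations and using them as a test vector are standard in synchronization
\cite{singer, bss, fkm}, and the former also appears in the third step of \cite{hlw}. The freedom to
rescale rows was noted in \cite{elkarouiwu}.

The maximal degree in the theorem is used in \cite{hlw} both as a number of neighbors and as a sum of
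weights. The proof there requires the first meaning. We obtain the stated bound for that meaning, and
also for the second one under the normalization adopted in \cite{hlw}. If the weights are summed
before that normalization, there is one regime, of dense graphs with uniformly small weights, in which
we obtain the bound only up to a factor of $2$.

\subsection{Structure of This Paper}

In \S\ref{sec:formulation} we fix the setting and discuss the maximal degree; \S\ref{sec:theory}
states and proves the theorem and then comments on its scope; and \S\ref{sec:conclusion} concludes.

\section{Mathematical Formulation and Notation}
\label{sec:formulation}

We describe the setting of \cite{hlw} in \S\ref{sec:setting}, and the possible meanings of the maximal
degree in \S\ref{sec:degree}.

\subsection{Setting and Notation}
\label{sec:setting}

The pieces are indexed by $V=\{1,\dots,n\}$, where $n\ge2$, and all graphs on $V$ are undirected and
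have no loops. We regard $\ZZ_4$ as the group of $2\times2$ rotations by multiples of a right angle.
The unknown rotations $\mR_1,\dots,\mR_n\in\ZZ_4$ are stacked into $\Rtot\in\RR^{2n\times2}$. The true
connection graph $G_{\true}=(V,E_{\true},\mW_{\true},\mR_{\true})$ has $\mW_{\true}(i,j)=1$ and
$\mR_{\true}[i,j]=\mR_i\mR_j^T$ on its edges, and both vanish elsewhere.

The estimated connection graph $G_{\est}=(V,E_{\est},\mW_{\est},\mR_{\est})$ has symmetric nonnegative
weights $\mW_{\est}(i,j)$ that vanish outside $E_{\est}$, and rotations
$\mR_{\est}[i,j]=\mR_{\est}[j,i]^T\in\ZZ_4$ on its edges. We write $j\sim i$ if $\{i,j\}\in E_{\est}$,
and let $\Delta$ be the largest number of neighbors of a vertex in this graph. Let $\mS_{\est}$ have
blocks $\mW_{\est}(i,j)\mR_{\est}[i,j]$ for $j\sim i$ and zero blocks elsewhere. Let $\mD_{\est}$ be
block diagonal with blocks $\sum_j\mW_{\est}(i,j)\,\mI_2$. The GCL algorithm forms
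$\mC_{\est}=\mD_{\est}^{-1}\mS_{\est}$, which presupposes that these sums are positive, and computes a
matrix $\mV_{\est}\in\RR^{2n\times2}$ of two linearly independent top eigenvectors of $\mC_{\est}$.

Since $\mC_{\est}$ is similar to the symmetric matrix $\mD_{\est}^{-1/2}\mS_{\est}\mD_{\est}^{-1/2}$,
its eigenvalues are real and the largest is
\begin{equation}
\label{eq:rayleigh}
\lambda=\max_{\vu\neq0}\frac{\vu^T\mS_{\est}\vu}{\vu^T\mD_{\est}\vu}\in[0,1].
\end{equation}
Here $\lambda\ge0$ because $\mC_{\est}$ has trace zero, and $\lambda\le1$ because each block of
$\mC_{\est}\vu$ is an average of rotated blocks of $\vu$. We identify $\RR^2$ with $\CC$, so that
rotations become complex numbers of modulus one. The eigenspaces of $\mC_{\est}$ are then complex
subspaces and have even real dimension. Hence both columns of $\mV_{\est}$ have eigenvalue $\lambda$.

The column space of $\Rtot$ is $\cR=\{(\mR_1a,\dots,\mR_na):a\in\CC\}$. Let the columns of $\mQ$ be a
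real orthonormal basis of $\cR$, and let the columns $\vu_1,\vu_2$ of $\mU$ be one for the column space
of $\mV_{\est}$. The cosines of the principal angles between these spaces are the singular values of
$\mQ^T\mU$, so
\begin{equation}
\label{eq:angles}
\|\sin\Theta(\Rtot,\mV_{\est})\|_F^2=2-\|\mQ^T\mU\|_F^2=\dist(\vu_1,\cR)^2+\dist(\vu_2,\cR)^2.
\end{equation}

Finally, for a connected graph $(V,E')$ we denote the adjacency matrix by $\mA$ and the degrees by
$d_i$, and we set $\mD=\diag(d_1,\dots,d_n)$. The spectral gap $\phi_{E'}>0$ is the second smallest
eigenvalue of $\mI-\mD^{-1}\mA$. In variational form,
\begin{equation}
\label{eq:gap}
\vw^*\mA\vw\le(1-\phi_{E'})\,\vw^*\mD\vw
\quad\text{for all }\vw\in\CC^n\text{ with }\vw^*\mD\vone=0.
\end{equation}

\subsection{The Meaning of the Maximal Degree}
\label{sec:degree}

The theorem involves row scalings $c_1,\dots,c_n>0$ and the maximal degree $d_{\max}$ of $G_{\est}$.
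The proof in \cite{hlw} begins by dividing row $i$ of $\mW_{\est}$ by $c_i$, so as to assume that all
$c_i$ equal $1$. It then uses $d_{\max}$ in two senses:
\begin{itemize}
\item[\textbf{(D1)}] the largest number of neighbors, $d_{\max}=\Delta$;
\item[\textbf{(D2)}] the largest row sum of the rescaled weights,
$d_{\max}=\max_i\sum_j\mW_{\est}(i,j)/c_i$.
\end{itemize}
Sense (D2) is what the formula $d_{\max}=\|\mW_{\est}\|_\infty$ of \cite{hlw} becomes after the
rescaling. Sense (D1) is used to justify inequalities (18) and (20) there, and in the discussion of the
theorem. We treat both. The variant in which $\|\mW_{\est}\|_\infty$ is evaluated before the rescaling
is discussed after the proof.

The argument of \cite{hlw} does require (D1). To see this, let $E'=E_{\true}$ be a cycle of length
$n\ge8$ and let all rotations be the identity. Give weight $1$ to the edges of the cycle and weight
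$1/(n-3)$ to all other pairs. The hypotheses below hold with $c_i=1$,
$d_{\max}=\|\mW_{\est}\|_\infty=3$, $\gamma=1/2$ and $\epsilon=(n-3)^{-1/2}$. Along the cycle, the clean
and corrupted normalized matrices have blocks $\mI_2/2$ and $\mI_2/3$, so their Frobenius distance is at
least $\sqrt n/3$. The upper bound for this distance in \cite[(12)]{hlw} stays bounded as $n$ grows.

\section{Theoretical Justification of the GCL Algorithm}
\label{sec:theory}

The hypotheses of the following theorem are those of \cite[Theorem~3.1]{hlw}, and \eqref{eq:hlw} is the
conclusion stated there. Inequality \eqref{eq:main} is the improved bound.

\begin{theorem}
\label{thm:main}
Let $G_{\true}$ and $G_{\est}$ be as in \S\ref{sec:setting}, and let $d_{\max}>0$. Suppose that
$E'\subseteq E_{\true}\cap E_{\est}$, that $(V,E')$ is connected, and that
\begin{equation}
\label{eq:h1}
\mR_{\est}[i,j]=\mR_{\true}[i,j]\quad\text{whenever }\{i,j\}\in E'.
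\end{equation}
Suppose also that $c_1,\dots,c_n>0$ and $\gamma>\epsilon>0$ satisfy, for every $i\in V$,
\begin{equation}
\label{eq:h2}
\sum_{j:\{i,j\}\in E'}\Bigl(\mW_{\true}(i,j)-\frac{\mW_{\est}(i,j)}{c_i}\Bigr)^2
+\sum_{j:\{i,j\}\notin E'}\Bigl(\frac{\mW_{\est}(i,j)}{c_i}\Bigr)^2<\epsilon^2d_{\max}
\end{equation}
and
\begin{equation}
\label{eq:h3}
\sum_{j:\{i,j\}\in E'}\mW_{\true}(i,j)>\gamma\,d_{\max}.
\end{equation}
Then, with $\tau=\sqrt{\Delta/d_{\max}}\;\epsilon/\gamma$,
\begin{equation}
\label{eq:main}
\|\sin\Theta(\Rtot,\mV_{\est})\|_F\le
\frac{2}{\phi_{E'}}\sqrt{\frac{2\Delta}{d_{\max}}}\,\frac{\epsilon}{\gamma}\,
\bigl(1+\max\{1-\tau,0\}\bigr).
\end{equation}
In particular, if $d_{\max}$ is the maximal degree in either sense {\rm(D1)} or {\rm(D2)}, then
\begin{equation}
\label{eq:hlw}
\|\sin\Theta(\Rtot,\mV_{\est})\|_F\le
\frac{2}{\phi_{E'}}\sqrt{\frac{2n}{d_{\max}}}\,\frac{\epsilon}{\gamma}
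\Bigl(1+\frac{1}{\gamma-\epsilon}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Put $B_{ij}=\mW_{\est}(i,j)/c_i$ and $\delta=\gamma d_{\max}$. For $j\sim i$, let $\rho_{ij}$ be the unit
complex number that represents $\mR_i^T\mR_{\est}[i,j]\mR_j$. The three hypotheses give
\begin{equation}
\label{eq:hyp}
\rho_{ij}=1\text{ on }E',\qquad
\Bigl(\sum_{j\sim i}(A_{ij}-B_{ij})^2\Bigr)^{1/2}\le\frac{\tau\delta}{\sqrt\Delta},\qquad
d_i\ge\delta.
\end{equation}
By Cauchy--Schwarz, $\sum_j|A_{ij}-B_{ij}|\le\tau\delta$ for every $i$.

\smallskip\noindent
\textbf{Step I:} We show that $1-\lambda\le2\tau$. Fix $i$, let $g$ and $b$ be the sums of $B_{ij}$ over
the edges at $i$ inside and outside $E'$, respectively, and let $t=|d_i-g|$. Then $b+t\le\tau\delta$ and
$g+t\ge d_i\ge\delta$, so
\[
\frac{b}{b+g}\le\frac{b+t}{b+g+t}\le\tau.
\]
Thus the edges outside $E'$ carry at most a fraction $\tau$ of the weight of each row of $\mW_{\est}$.
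Taking $\vu=(\mR_1,\dots,\mR_n)\in\CC^n$ in \eqref{eq:rayleigh} yields
\[
\lambda\ge\frac{\sum_i\sum_{j\sim i}\mW_{\est}(i,j)\re\rho_{ij}}{\sum_i\sum_{j\sim i}\mW_{\est}(i,j)}
\ge1-2\tau.
\]

\smallskip\noindent
\textbf{Step II:} We bound the residual in the clean graph. Let $\vu$ be any unit vector with
$\mC_{\est}\vu=\lambda\vu$, and define the unit vector $\vv\in\CC^n$ by $v_i=\mR_i^Tu_i$. Row $i$ of
$\lambda\mD_{\est}\vu-\mS_{\est}\vu=0$, multiplied by $\mR_i^T/c_i$, reads
$\sum_{j\sim i}B_{ij}(\lambda v_i-\rho_{ij}v_j)=0$. Since $\rho_{ij}=1$ wherever $A_{ij}\neq0$, the
vector $\vr=(\lambda\mD-\mA)\vv$ has entries
\begin{equation}
\label{eq:key}
r_i=\sum_{j\sim i}(A_{ij}-B_{ij})(\lambda v_i-\rho_{ij}v_j).
\end{equation}
Cauchy--Schwarz in each row, followed by the triangle inequality, gives
\begin{equation}
\label{eq:residual}
\|\vr\|\le\frac{\tau\delta}{\sqrt\Delta}
\Bigl(\sum_i\sum_{j\sim i}|\lambda v_i-\rho_{ij}v_j|^2\Bigr)^{1/2}\le(1+\lambda)\tau\delta,
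\end{equation}
because $\sum_i\sum_{j\sim i}|v_i|^2=\sum_i\sum_{j\sim i}|v_j|^2\le\Delta$.

\smallskip\noindent
\textbf{Step III:} We apply the spectral gap. Write $\vv=a\vone+\vw$ with $a\in\CC$ and
$\vw^*\mD\vone=0$. The distance $s=\dist(\vu,\cR)=\dist(\vv,\CC\vone)$ satisfies $s\le\|\vw\|$ and
$s\le1$. The vector $(\lambda\mD-\mA)\vone=(\lambda-1)\mD\vone$ is orthogonal to $\vw$, so by
\eqref{eq:gap}
\[
(\phi_{E'}-1+\lambda)\,\vw^*\mD\vw\le\vw^*(\lambda\mD-\mA)\vw=\vw^*\vr\le\|\vw\|\,\|\vr\|.
\]
Together with $\vw^*\mD\vw\ge\delta\|\vw\|^2$ and \eqref{eq:residual}, this gives
$(\phi_{E'}-1+\lambda)s\le(1+\lambda)\tau$, an inequality that is trivial if its left side is not
positive. By Step I,
\[
\phi_{E'}s\le(1-\lambda)+(1+\lambda)\tau=2\tau+(1-\lambda)(1-\tau)
\le2\tau\bigl(1+\max\{1-\tau,0\}\bigr).
\]
Applying this to $\vu_1$ and $\vu_2$ in \eqref{eq:angles} proves \eqref{eq:main}.

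Since $\Delta\le n$, inequality \eqref{eq:hlw} follows as soon as $(1-\tau)\gamma\le1$. Under (D1) this
holds because $\gamma\Delta\le d_i\le\Delta$. Under (D2) it holds because
\begin{equation}
\label{eq:rowsum}
d_{\max}\ge\sum_jB_{ij}\ge d_i-\tau\delta\ge(1-\tau)\gamma\,d_{\max}.
\end{equation}
This completes the proof.
\end{proof}

Under (D1) we have $\tau=\epsilon/\gamma$, and \eqref{eq:main} implies
\[
\|\sin\Theta(\Rtot,\mV_{\est})\|_F\le\frac{4\sqrt2\,\epsilon}{\gamma\,\phi_{E'}}.
\]
For the puzzle graphs built in \cite{hlw}, both $\Delta$ and $\gamma$ are of order one. The bound
\eqref{eq:hlw} is then informative only if $\epsilon/\phi_{E'}=O(1/\sqrt n)$, whereas the bound above
only needs $\epsilon/\phi_{E'}$ to be below a constant. The proof does not use an upper bound on the
weights, and it applies verbatim to arbitrary planar rotations in place of $\ZZ_4$.

It remains to discuss the variant in which $d_{\max}=\|\mW_{\est}\|_\infty$ is evaluated before the rows
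are rescaled. Inequality \eqref{eq:main} still holds, since it was proved for every $d_{\max}>0$. Its
last factor is at most $2$, and it implies \eqref{eq:hlw} in each of the following cases:
\begin{itemize}
\item some $c_i$ is at least $1$, since \eqref{eq:rowsum} then holds for this $i$;
\item $\gamma\le1+\epsilon$, since the last factor of \eqref{eq:hlw} is then at least $2$;
\item $\Delta\le n/4$, since then $2\sqrt\Delta\le\sqrt n$.
\end{itemize}
All three fail only if every $c_i$ is below $1$, every row sum of $\mW_{\est}$ is below the smallest
degree of $(V,E')$, and some piece is joined to more than a quarter of all pieces. In that regime we
have proved this variant of \eqref{eq:hlw} only with an extra factor of $2$. The argument of \cite{hlw}
does not reach that regime either, since it needs $d_{\max}\ge\Delta$, which forces $\gamma<1$.

\section{Conclusion}
\label{sec:conclusion}

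The robustness theorem of Huroyan, Lerman and Wu follows from the identity \eqref{eq:key}, one test
vector and the definition of the spectral gap. Because the errors of the weights are measured against a
single eigenvector, the resulting bound depends on the size of the puzzle only through the spectral gap
and the degrees.

We have not tried to optimize the constant in \eqref{eq:main}. In particular, we do not know whether its
last factor can be replaced by $1$, which would remove the extra factor of $2$ in the variant above. It
would also be useful to derive entrywise bounds from \eqref{eq:key}, since the algorithm rounds each
block of the eigenvectors separately.

\end{document}
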